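# The Sample Complexity of Rank-sparse Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing generalization bounds based on the Schatten $p$ quasi-norms of convolutional filters grow with the number of channels and, for $p>0$, with the image size. We ask what the index $p\in[0,2]$ controls once both sizes are unlimited, and show that it sets the exponent of the kernel size. Consider ReLU networks of fixed depth $L\ge3$ whose layers have operator norm at most one, whose kernels have $k$ taps, and whose filter matrices satisfy $\|A\|_{\mathrm{sc},p}^p\le r$. Their sample complexity at margin $\gamma$ is $\widetilde O(k^{1+p/2}r^2/\gamma^2)$, with no dependence on channels or image size, even in the logarithms. We prove a lower bound for all learning algorithms that matches this up to a subpolynomial factor, provided $1/\gamma$ (and, for $p=0$, also $r$) exceeds a subpolynomial threshold. Thus rank and stable rank give the same size-free sample complexity in fully connected networks, but differ by a factor of $k$ in convolutional ones.

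## 1 Introduction

Trained networks often have weight matrices of approximately low rank, and a growing literature asks how much this helps generalization. Classical spectral bounds [3, 4] grow with the width even at fixed rank. Peeling bounds [5] avoid the width, at the price of an exponential dependence on depth.

Ledent, Alves and Lei [1] measure rank-sparsity by $\|A\|_{\mathrm{sc},p}^p=\sum_i\varsigma_i(A)^p$, where the $\varsigma_i(A)$ are the nonzero singular values. This quantity runs from the rank ($p=0$) to the squared Frobenius norm ($p=2$). For a convolutional layer they use the *soft rank*
$$r=\|A\|_{\mathrm{sc},p}^p\,/\,\|\mathrm{op}(A)\|^p .$$
The numerator involves the filter matrix, in which each weight appears once. The denominator involves the operator acting on the whole image. With $U$ channels, $w$ pixels and kernels of $k$ taps, their sample complexity is, up to logarithms and powers of the depth,
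$$\Gamma^{\frac{2p}{p+2}}\;r^{\frac2{p+2}}\;kU\;(Uw)^{\frac p{p+2}}. \tag{1.1}$$
Here $\Gamma$ is the product of the operator norms, the input norm and the Lipschitz constant of the loss. In (1.1), the role of $p$ is to trade $\Gamma$ against the size of the network. This suggests a question.

> *When neither the number of channels nor the image size is limited, does the Schatten index still matter?*

We show that the sample complexity in this regime is
$$k^{1+p/2}\,r^2\,\Gamma^2 . \tag{1.2}$$
So the index is irrelevant for fully connected layers ($k=1$), and matters as soon as patches overlap. The cause is the mismatch between the two norms in the soft rank. A direction in which the filter matrix has singular value $k^{-1/2}$ can still pass a signal at full strength, yet it uses only $k^{-p/2}$ units of soft rank.

Our contributions are as follows.

- We prove a **post hoc bound for deep CNNs** that is free of the channel counts and the image size, is polynomial in depth, and decays at the rate $\widetilde O(N^{-1/2})$ (Theorem 3.1). It is governed by the effective rank $\sum_i\min(1,k\varsigma_i(A)^2/\|\mathrm{op}(A)\|^2)$ and gives (1.2) for all $p$ at once.
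- We prove a **matching lower bound**, up to a subpolynomial factor, for every $p\in[0,2]$ (Theorem 3.2). It uses two ordinary circular convolutions and a linear output layer.

The result can also be read in terms of weight decay. The minimum of $\frac1j\sum_i\|B_i\|_{\mathrm{Fr}}^2$ over factorizations $A=B_j\cdots B_1$ is $\|A\|_{\mathrm{sc},2/j}^{2/j}$ [6]. Multiplying a filter matrix on the left is a $1\times1$ convolution. Hence, for a fixed budget per factor, following each convolution by $j-1$ linear $1\times1$ layers lowers the exponent of $k$ from $2$ to $1+1/j$.

## 2 Related Works

**Bounds for CNNs.** The parameter counting bounds of [7, 8] grow with the number of channels. The norm-based bounds of [8, 9] involve the spatial dimension and $(2,1)$-norms, and the latter grow with the number of channels even at rank one. The peeling bound of [10] multiplies kernel sizes and Frobenius norms across layers. Vardi, Shamir and Srebro [11] identified the overlap between patches as a relevant parameter for networks with one hidden layer. We are not aware of an earlier result in which its exponent depends on the spectrum of the filters.

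**Size-independent bounds.** The closest upper bound is due to Shamir [2]. For fully connected networks with stable ranks at most $r$, he obtains a sample complexity of $\widetilde O(Lr^2\Gamma^4/\epsilon^4)$ by sampling neurons layer by layer and discarding their indices. Applied to the operators $\mathrm{op}(A_\ell)$, this costs an extra factor $w^2$ and does not distinguish between values of $p$. Our bound has no such factor and is quadratic in $\Gamma/\epsilon$. His has a better dependence on depth and allows non-homogeneous activations.

**Proof techniques.** We sample channels in the manner of Maurey's method and of [2]. Sampling finer approximations less often is an idea that Daniely and Granot [12] used for two-layer networks. Cutting the spectrum at a threshold is the parametric interpolation of [13, 1]. Here the threshold is $k^{-1/2}$, and the leading part is treated as an extra linear layer instead of by counting its parameters. The lower bound uses the classical line-sum decoding of Reed–Muller codes [14]. A connection between locally decodable codes and failures of uniform convergence appears in [15].

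## 3 Main Results

The letter $c$ denotes positive absolute constants, which may change between occurrences. We observe $N$ i.i.d. pairs $(x_i,y_i)$. The loss $l:\mathbb R^C\times\mathcal Y\to[0,1]$ is $L_l$-Lipschitz for the $L^\infty$ norm, and
$$\mathrm{GAP}=\mathbb E\,l(F_A(x),y)-\frac1N\sum_{i=1}^N l(F_A(x_i),y_i).$$
The main example is the margin loss $l_\gamma(\hat y,y)$, obtained by clipping $1-(\hat y_y-\max_{j\ne y}\hat y_j)/\gamma$ to $[0,1]$. It has $L_l=2/\gamma$.

Layer $\ell$ acts on a matrix $h\in\mathbb R^{U_{\ell-1}\times w_{\ell-1}}$, whose rows are channels and whose columns are positions. The layer has $O_\ell\ge1$ patches, each an ordered list of $b_\ell$ distinct positions. Let $\mathsf P_\ell h\in\mathbb R^{U_{\ell-1}b_\ell\times O_\ell}$ be the matrix whose columns are the patches of $h$. The filter matrix $A_\ell\in\mathbb R^{U_\ell\times U_{\ell-1}b_\ell}$ acts by $\mathrm{op}(A_\ell)h=A_\ell\mathsf P_\ell h$.

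The *overlap* $k_\ell$ is the largest number of patches containing one position. It equals the number of taps for a circular convolution of stride one, and equals $1$ for a fully connected layer. Directly from the definitions,
$$\|\mathsf P_\ell h\|_{\mathrm{Fr}}^2\le k_\ell\|h\|_{\mathrm{Fr}}^2,\qquad \|A_\ell\|\le\|\mathrm{op}(A_\ell)\|\le\sqrt{k_\ell}\,\|A_\ell\|. \tag{3.1}$$

The network is
$$F_A=\mathrm{op}(A_L)\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ\mathrm{op}(A_1),\qquad L\ge2,$$
and its last layer is fully connected with $C$ outputs. Each $\sigma_\ell:\mathbb R^{O_\ell}\to\mathbb R^{w_\ell}$ acts on every channel separately, is positively homogeneous, and is $1$-Lipschitz for the Euclidean norm. This covers ReLU, leaky ReLU, zero padding, and max or average pooling over disjoint windows.

An *architecture* fixes the input shape, the patches and the $\sigma_\ell$. It does not fix the numbers of hidden channels.

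### 3.1 Bounds without Channel Counts or Image Size

For a network with nonzero layers, define
$$\kappa_\ell=\sum_i\min\Big(1,\frac{k_\ell\,\varsigma_i(A_\ell)^2}{\|\mathrm{op}(A_\ell)\|^2}\Big),\qquad \varphi_\ell=\frac{k_\ell\|A_\ell\|_{\mathrm{Fr}}^2}{\|\mathrm{op}(A_\ell)\|^2},$$
$$\mathcal R=L\sum_{\ell=1}^{L-1}(\kappa_\ell+L)(\varphi_\ell+\varphi_{\ell+1}). \tag{3.2}$$
By (3.1), $1\le\kappa_\ell\le\varphi_\ell$.

**Theorem 3.1.** *Fix an architecture and suppose that $\|x\|_{\mathrm{Fr}}\le B$ almost surely. With probability at least $1-\delta$, every network with nonzero layers, with any numbers of hidden channels, satisfies*
$$\mathrm{GAP}\le c\,\Gamma\sqrt{\frac{\mathcal R}{N}}\,\log^2(2CLN)+c\sqrt{\frac{\log(1/\delta)}N},$$
*where $\Gamma=\max(1,L_lB\prod_\ell\|\mathrm{op}(A_\ell)\|)$. Moreover, for all $p_\ell\in[0,2]$, the soft ranks $r_\ell=\|A_\ell\|_{\mathrm{sc},p_\ell}^{p_\ell}/\|\mathrm{op}(A_\ell)\|^{p_\ell}$ satisfy*
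$$\kappa_\ell\le k_\ell^{p_\ell/2}r_\ell,\qquad\varphi_\ell\le k_\ell r_\ell. \tag{3.3}$$

Since (3.3) is deterministic, the indices $p_\ell$ can be chosen after training at no cost.

### 3.2 The Exponent of the Kernel Size

Take $C=2$ and inputs of norm at most $1$. For a given architecture, let $\mathcal F_{p,r}$ consist of the networks with
$$\|\mathrm{op}(A_\ell)\|\le1\quad\text{and}\quad\|A_\ell\|_{\mathrm{sc},p}^p\le r\qquad\text{for all }\ell.$$
A learner *succeeds* if, for every distribution, it returns with probability at least $0.99$ a classifier whose error is at most $\inf_{F\in\mathcal F_{p,r}}\mathbb E\,l_\gamma(F(x),y)+\epsilon$. Let $N^*$ be the least sample size at which some learner succeeds, in the worst case over architectures of depth $L$ with overlaps at most $k$. Write
$$\Xi(x)=\exp\sqrt{\log(16x)\log\log(16x)}=x^{o(1)} .$$

**Theorem 3.2.** *Let $p\in[0,2]$, $k\in\mathbb N$, $r\ge2$, $L\ge3$, $0<\gamma\le1$ and $0<\epsilon<1/64$. Put $D=k^{1+p/2}r^2/\gamma^2$.*

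*(i) With logarithmic factors of the displayed quantity only,*
$$N^*\le\widetilde O\Big(\frac{L^2\,kr\,(k^{p/2}r+L)}{\gamma^2\epsilon^2}\Big)\le\widetilde O\Big(\frac{L^3D}{\epsilon^2}\Big).$$

*(ii) There is a constant $c_p$, depending only on $p$, with the following property. Suppose that $1/\gamma\ge\Xi(D)^{c_p}$ and, if $p=0$, that $r\ge\Xi(D)^{c_p}$. Then*
$$N^*\ge\frac{D}{\Xi(D)^{c_p}\,\epsilon^2}.$$

The margin condition is mild. For any fixed $a>0$, it holds whenever $\gamma\le(kr)^{-a}$ and $D$ is large.

#### 3.2.1 Proof Sketches

Full proofs are in Appendices B–D. Here we normalize all operator norms to one.

*Upper bound.* Layer $\ell+1$ can be evaluated from about $\varphi_{\ell+1}/\epsilon^2$ sampled channels of layer $\ell$. By chaining, most of these channels are needed only to constant accuracy. Describing one of them directly costs about $\varphi_\ell$ bits, which would give $k^2r^2$ for every $p$.

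To do better, we first describe the outputs of the singular directions with $\varsigma_i\ge k^{-1/2}$, once for all channels. Mixing these outputs is a $1\times1$ convolution, so it costs no factor of $k$. The cost per channel falls from $\sum_ik\varsigma_i^2$ to $\sum_i\min(1,k\varsigma_i^2)=\kappa_\ell$.

*Lower bound.* An averaging kernel has Euclidean norm $k^{-1/2}$ and passes constant signals unchanged. The first layer can therefore hold a table with $rk^{p/2}$ columns, any one of which the input can select. Each column stores, in Fourier form, about $\gamma^{-2}$ codewords of length $kr$.

The second layer has rank $r$, but it can read $kr$ numbers by receiving them on $k$ different frequencies. It inverts the Fourier transform and adds a few shifts of one codeword. The sum reveals one stored bit at many positions simultaneously, which gives the margin. Altogether about $rk^{p/2}\cdot\gamma^{-2}\cdot kr$ bits can be retrieved.

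## 4 Conclusion and Future Directions

For CNNs of unlimited size, the Schatten index interpolates between a linear and a quadratic dependence on the kernel size. Singular values of a filter matrix count in full until they fall below $\|\mathrm{op}(A)\|/\sqrt k$. A convolutional layer can therefore look rank-sparse on a plot of its spectrum while having the capacity of a much higher rank.

The results are worst-case and asymptotic. When channels are few or $\Gamma$ is very large, (1.1) can be smaller than (1.2), and the exact transition remains open. Unlike [1], we use zero reference matrices and homogeneous activations. We do not claim that the dependence on depth is optimal, and the lower bound does not cover margins of constant order.

## A Table of Comparison to Existing Literature

The table gives sample complexities at constant accuracy for convolutions of stride one, omitting logarithms and powers of $L$.

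| Technique | Sample complexity | Reference |
|---|---|---|
| Parameter counting | $kU^2$ | [7, 8] |
| Parametric interpolation | $\Gamma^{\frac{2p}{p+2}}r^{\frac2{p+2}}kU(Uw)^{\frac p{p+2}}$ | [1] |
| Neuron sampling, applied to $\mathrm{op}(A_\ell)$ | $w^2r^2\Gamma^4$ | [2] |
| Channel sampling with a cut at $k^{-1/2}$ | $k^{1+p/2}r^2\Gamma^2$ | Theorem 3.2(i) |
| Lower bound | $(k^{1+p/2}r^2\Gamma^2)^{1-o(1)}$ | Theorem 3.2(ii) |

## B Generalization Bounds for Convolutional Networks

The standard results (K1)–(K5) used below are stated in Appendix E.

Fix an architecture and numbers $1\le\kappa_\ell\le\varphi_\ell$, and define $\mathcal R$ by (3.2). Let $\mathcal F$ be the class of networks, with any numbers of hidden channels, such that for all $\ell$,
$$\|\mathrm{op}(A_\ell)\|\le1,\qquad\sum_i\min(1,k_\ell\varsigma_i(A_\ell)^2)\le\kappa_\ell,\qquad k_\ell\|A_\ell\|_{\mathrm{Fr}}^2\le\varphi_\ell .$$

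**Proposition B.1.** *Let the inputs have norm at most $1$, and let the loss be $\Gamma$-Lipschitz with $\Gamma\ge1$. With probability at least $1-\delta$, the bound on $\mathrm{GAP}$ in Theorem 3.1 holds for all $F\in\mathcal F$.*

*Proof.* We may assume $\Gamma\le N$, since the claim is otherwise trivial. For $u\in[1/N,1]$, apply Proposition B.2 below with $\epsilon=u/(2\Gamma)$. The loss class then has an empirical $L^2$ cover of radius $u$ and log-cardinality at most $c\,\mathcal R\,\Gamma^2u^{-2}\log^2(2CLN)$. Substituting this into (K3) gives the claim. ∎

*Proof of Theorem 3.1.* By homogeneity, we may normalize the inputs and the operator norms and move the scale into the loss. The bound is trivial if $\Gamma$ or some $\varphi_\ell$ exceeds $N$.

Otherwise, round $\Gamma$, the $\kappa_\ell$ and the $\varphi_\ell$ up to integers, which at most doubles each of them. The rounding of $\Gamma$ is compensated by shrinking the last layer, which preserves the constraints. There are at most $N^{2L+1}$ possible outcomes. Apply Proposition B.1 to each, with failure probability $\delta N^{-2L-1}$. The extra term $c\sqrt{L\log N/N}$ is absorbed by the main term.

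Finally, (3.3) follows from $\min(1,t)\le t^{p/2}$ and from $\varsigma_i(A_\ell)\le\|\mathrm{op}(A_\ell)\|$. ∎

*Proof of Theorem 3.2(i).* The same two inequalities give $\mathcal F_{p,r}\subset\mathcal F$ with $\kappa_\ell=k^{p/2}r$ and $\varphi_\ell=kr$. Hence $\mathcal R\le2L^2kr(k^{p/2}r+L)$.

Return a network whose empirical margin loss is within $\epsilon/4$ of the infimum over $\mathcal F_{p,r}$. Its classification error is at most its expected margin loss. Now apply Proposition B.1 with $\Gamma=2/\gamma$, and apply Hoeffding's inequality to one fixed network whose expected loss is within $\epsilon/4$ of the infimum. ∎

### B.1 Covering Number Bound

**Proposition B.2.** *Let $\|x_i\|_{\mathrm{Fr}}\le1$ for $i\le N$, and let $0<\epsilon\le1$. For the distance $(\frac1N\sum_i\|F(x_i)-F'(x_i)\|_\infty^2)^{1/2}$, the class $\mathcal F$ has a cover of radius $2\epsilon$ and log-cardinality at most $c\,\mathcal R\,\epsilon^{-2}\log^2(2CLN/\epsilon)$.*

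*Proof.* Let $H_0=N^{-1/2}[x_1,\dots,x_N]$, and let $\mathsf P_\ell$ and $\sigma_\ell$ act on each of the $N$ blocks separately. Fix a network in $\mathcal F$, and put $Z_\ell=A_\ell\mathsf P_\ell H_{\ell-1}$ and $H_\ell=\sigma_\ell(Z_\ell)$. Then $\|Z_\ell\|_{\mathrm{Fr}}\le1$, and the columns of $Z_L$ are the vectors $F_A(x_i)/\sqrt N$.

Let the columns of $V_\ell$ be the $m_\ell$ left singular vectors of $A_\ell$ whose singular values are at least $k_\ell^{-1/2}$. With $\Pi_\ell=I-V_\ell V_\ell^\top$, we have
$$m_\ell+k_\ell\|\Pi_\ell A_\ell\|_{\mathrm{Fr}}^2\le\kappa_\ell. \tag{B.1}$$

Set $T=\lceil\log_2(10L/\epsilon)\rceil$ and $\eta^2=\epsilon^2/(360L)$. We construct approximations $\tilde Z_\ell=\tilde A_\ell\mathsf P_\ell\Phi_{\ell-1}$ of $Z_\ell$ such that
$$\|\Phi_{\ell-1}\|_{\mathrm{Fr}}\le1,\qquad\|\tilde A_\ell\|_{\mathrm{Fr}}^2\le90\|A_\ell\|_{\mathrm{Fr}}^2,\qquad\|\Pi_\ell\tilde A_\ell\|_{\mathrm{Fr}}^2\le90\|\Pi_\ell A_\ell\|_{\mathrm{Fr}}^2. \tag{B.2}$$
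The matrices $\Phi_\ell$ will range over finite sets, whereas the $\tilde A_\ell$ may depend freely on the network.

Start with $\Phi_0=H_0$ and $\tilde A_1=A_1$. Passing from $\ell$ to $\ell+1$ takes two steps. We will show that each step turns a Frobenius error $e$ into an error $e'$ with
$$e'^2\le(e+\sqrt5\,2^{-T})^2+45\eta^2. \tag{B.3}$$
By induction, the error after $i\le2L$ steps is at most $i\sqrt5\,2^{-T}+\sqrt{45i}\,\eta\le\epsilon$. In particular every approximation has norm at most $2$, as Lemma C.1 requires.

*Step 1: the leading directions.* Put $\Psi=\mathsf P_\ell\Phi_{\ell-1}/\sqrt{k_\ell}$, so that $\|\Psi\|_{\mathrm{Fr}}\le1$. Then $V_\ell^\top\tilde Z_\ell=M\Psi$, where $M=\sqrt{k_\ell}\,V_\ell^\top\tilde A_\ell$ satisfies $\|M\|_{\mathrm{Fr}}^2\le90\varphi_\ell$.

Apply Lemma C.1 with $\sigma$ the identity, $a=90\varphi_\ell$, $n=\kappa_\ell T/\eta^2$, and $\mu$ uniform on the $m_\ell$ rows. It provides random matrices $S'$ and $\Phi'$. Define
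$$\hat Z_\ell=V_\ell S'\Phi'+\Pi_\ell\tilde Z_\ell .$$
(If $m_\ell=0$, the first term is absent and we take any $\Phi'$ from the set given by the lemma.)

By part (a) of the lemma, the mean of $\hat Z_\ell$ is within $\sqrt5\,2^{-T}$ of $\tilde Z_\ell$. Part (c), with $B_jv=(V_\ell)_{\cdot j}\,v$ and $\beta=m_\ell\le\kappa_\ell$, bounds its variance by $45\eta^2$. So some realization satisfies (B.3), and we fix it.

By part (b), $\|S'\|_{\mathrm{Fr}}^2\le45m_\ell$. Hence $\hat Z_\ell=\hat M\hat\Psi$ with
$$\hat\Psi=\frac1{\sqrt2}\begin{bmatrix}\Phi'\\ \Psi\end{bmatrix},\qquad\hat M=\sqrt2\,\big[\,V_\ell S',\ \sqrt{k_\ell}\,\Pi_\ell\tilde A_\ell\,\big].$$
Here $\|\hat\Psi\|_{\mathrm{Fr}}\le1$, and $\|\hat M\|_{\mathrm{Fr}}^2\le180\kappa_\ell$ by (B.1) and (B.2).

*Step 2: the channels.* Let $A^{(j)}$ be the block of columns of $A_{\ell+1}$ that reads channel $j$. Choose a probability vector $\mu$ with
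$$\|A^{(j)}\|_{\mathrm{Fr}}^2\le2\mu_j\|A_{\ell+1}\|_{\mathrm{Fr}}^2,\qquad\|\Pi_{\ell+1}A^{(j)}\|_{\mathrm{Fr}}^2\le2\mu_j\|\Pi_{\ell+1}A_{\ell+1}\|_{\mathrm{Fr}}^2,$$
for instance by averaging the two normalized sequences.

Apply Lemma C.1 to $\hat M\hat\Psi$ with $\sigma=\sigma_\ell$, $a=180\kappa_\ell$ and $n=2\varphi_{\ell+1}T/\eta^2$. It provides random matrices $S$ and $\Phi_\ell$. Put $\tilde A_{\ell+1}=A_{\ell+1}(S\otimes I_{b_{\ell+1}})$. Patch extraction commutes with channel mixing, so $\tilde Z_{\ell+1}=A_{\ell+1}\mathsf P_{\ell+1}(S\Phi_\ell)$.

By (b), every realization satisfies
$$\|\tilde A_{\ell+1}\|_{\mathrm{Fr}}^2=\sum_j\|A^{(j)}\|_{\mathrm{Fr}}^2\|S_j\|^2\le90\|A_{\ell+1}\|_{\mathrm{Fr}}^2 .$$
The same calculation applies after multiplying by $\Pi_{\ell+1}$, which proves (B.2) at layer $\ell+1$.

Both $\sigma_\ell$ and $\mathrm{op}(A_{\ell+1})$ are contractions. By (a), the mean of $\tilde Z_{\ell+1}$ is therefore within $\|\hat Z_\ell-Z_\ell\|_{\mathrm{Fr}}+\sqrt5\,2^{-T}$ of $Z_{\ell+1}$. The maps $B_jv=A^{(j)}\mathsf P_{\ell+1}v$ satisfy $\|B_j\|^2\le2\varphi_{\ell+1}\mu_j$ by (3.1), so (c) bounds the variance by $45\eta^2$. Again we fix a realization satisfying (B.3).

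*Counting.* The matrix $\Phi'$ lies in a set determined by $\Phi_{\ell-1}$, and $\Phi_\ell$ lies in a set determined by $\Phi_{\ell-1}$ and $\Phi'$. We have $4^T\le400L^2/\epsilon^2$. So, as the network ranges over $\mathcal F$, the logarithm of the number of possible matrices $\Phi_{L-1}$ is at most
$$\frac c{\epsilon^2}\sum_{\ell<L}\Big[\varphi_\ell(\kappa_\ell LT^2+L^2)+\kappa_\ell(\varphi_{\ell+1}LT^2+L^2)\Big]\le\frac{c\,T^2\mathcal R}{\epsilon^2}.$$

*The last layer.* Fix $\Phi_{L-1}$, and let $\psi_1,\dots,\psi_N$ be the columns of $\mathsf P_L\Phi_{L-1}$. Since $k_L=1$, we have $\sum_i\|\psi_i\|^2\le1$. Also $\|\tilde A_L\|_{\mathrm{Fr}}^2\le90\min(\varphi_L,C)$.

Apply (K2) to the unit vectors $e_j\otimes\psi_i/\|\psi_i\|$, for $j\le C$ and $\psi_i\ne0$. This gives a set of log-cardinality at most $c\varphi_L\epsilon^{-2}\log(2CN/\epsilon)$. One of its elements approximates every column $\tilde A_L\psi_i$ to within $\epsilon\|\psi_i\|$ in the $L^\infty$ norm. This adds at most $\epsilon$ to the error $\|\tilde Z_L-Z_L\|_{\mathrm{Fr}}\le\epsilon$, and completes the proof. ∎

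## C Sampling Channels (One Layer Case)

We write $M_j$ for row $j$ of a matrix $M$. The variance of a random vector or matrix is its expected squared Euclidean distance from its mean.

**Lemma C.1.** *Let $\sigma$ be a positively homogeneous, $1$-Lipschitz map between Euclidean spaces, applied to matrices row by row. Let $\|\Psi\|_{\mathrm{Fr}}\le1$, let $a,n\ge1$, and let $T\ge1$ be an integer. There is a nonempty set $\mathcal G$ of matrices of Frobenius norm at most $1$, depending only on these data, with*
$$\log|\mathcal G|\le c\,a\,(nT+4^T)$$
*and the following property.*

*Let $Z=M\Psi$ have any number of rows, with $\|M\|_{\mathrm{Fr}}^2\le a$ and $\|Z\|_{\mathrm{Fr}}\le2$. Let $\mu$ be a probability vector on the rows. Then there are a random $\Phi\in\mathcal G$ and a random matrix $S$ such that:*

*(a) $\mathbb E[S\Phi]=\sigma(Z')$ for some $Z'$ with $\|Z'-Z\|_{\mathrm{Fr}}\le\sqrt5\,2^{-T}$.*

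*(b) In every realization, each column of $S$ has at most one nonzero entry, and $\sum_j\mu_j\|S_j\|^2\le45$.*

*(c) If linear maps $B_j$ into a common Euclidean space satisfy $\|B_j\|^2\le\beta\mu_j$, then $\sum_jB_j(S\Phi)_j$ has variance at most $45\beta T/n$.*

*Proof.* Let $E$ be the set of vectors $\alpha^\top\Psi$ of norm at most $1$ with $\|\alpha\|^2\le a$. Its Gaussian width is at most $\sqrt a\,\|\Psi\|_{\mathrm{Fr}}\le\sqrt a$. By (K1), it has covers $E_t$ of radius $2^{-t}$ with $\log|E_t|\le ca4^t$. We take $E_0=\{0\}$.

Put $n_t=\lceil n4^{-t}\rceil$. Let $\mathcal G$ consist of the matrices with rows indexed by pairs $(t,i)$, where $1\le t\le T$ and $1\le i\le n_t$, in which row $(t,i)$ has the form
$$\frac{2^{t/2}}{3\sqrt{n_t}}\big(\sigma(v)-\sigma(v')\big),\qquad v\in E_t,\quad v'\in E_{t-1},\quad\|v-v'\|\le3\cdot2^{-t}.$$
Each such matrix has squared norm at most $\sum_t2^{-t}\le1$. Moreover $\log|\mathcal G|\le ca\sum_tn_t4^t\le ca(nT+4^T)$.

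Given $M$, put $\nu_j^2=\|Z_j\|^2+\|M_j\|^2/a$. Then $\sum_j\nu_j^2\le5$, and $Z_j=\nu_jv_j$ for some $v_j\in E$. Choose $v_{j,t}\in E_t$ within $2^{-t}$ of $v_j$, and set
$$Z'_j=\nu_jv_{j,T},\qquad d_{j,t}=\sigma(v_{j,t})-\sigma(v_{j,t-1}).$$
Then $\|Z'-Z\|_{\mathrm{Fr}}\le\sqrt5\,2^{-T}$ and $\|d_{j,t}\|\le3\cdot2^{-t}$. By homogeneity and $\sigma(0)=0$,
$$\sigma(Z'_j)=\nu_j\sum_{t=1}^Td_{j,t}. \tag{C.1}$$

Choose a probability vector $q$ with $q_j\ge\mu_j/2+\nu_j^2/10$. The AM–GM inequality gives $\mu_j\nu_j^2\le5q_j^2$. For each $(t,i)$, independently draw an index $J$ from $q$. Let row $(t,i)$ of $\Phi$ be $2^{t/2}d_{J,t}/(3\sqrt{n_t})$. Let column $(t,i)$ of $S$ have the entry $3\cdot2^{-t/2}\nu_J/(\sqrt{n_t}\,q_J)$ in row $J$, and zeros elsewhere.

This draw adds $\nu_Jd_{J,t}/(n_tq_J)$ to row $J$ of $S\Phi$, so (a) follows from (C.1). It adds at most $45\cdot2^{-t}/n_t$ to the sum in (b), which proves (b). Finally, it adds to the sum in (c) an independent term of squared norm at most $45\beta4^{-t}/n_t^2$. The variance is therefore at most $\sum_t45\beta4^{-t}/n_t\le45\beta T/n$. ∎

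## D Lower Bound for Convolutional Networks

A set is *shattered with margin $\gamma$* if, for every labeling by two classes, some network scores the correct class at least $\gamma$ above the other at every point. A circular convolution with $k$ taps maps $h$ to $t\mapsto\sum_{s=0}^{k-1}A[s]\,h(t-s)$, where $t\in\mathbb Z_w$.

**Proposition D.1.** *There is an absolute constant $c_*$ with the following property. Let $k,R,G,K$ be positive integers with $K\le kRG$. Let $w$ be a multiple of $k$, let $L\ge3$, and let $Q\ge\Xi(kRG)^{c_*}$. Then at least $kRGK/Q$ inputs of norm at most $1$ are shattered with margin $1/(Q\sqrt G)$ by ReLU networks of the following form.*

- *All operator norms are at most $1$.*
- *Layers $1$ and $2$ are circular convolutions on $\mathbb Z_w$ with $k$ taps. The other layers are fully connected and have rank at most $2$.*
- *$A_1$ is the sum of a matrix of rank at most $Q$ and a matrix of rank at most $K$ whose spectral norm is at most $k^{-1/2}$.*
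- *$A_2$ has rank at most $R+1$.*

*Proof of Theorem 3.2(ii).* Put $Q=\Xi(D)^{c_*}$. Let $Q'=Q^{1/p}$ if $p>0$, and $Q'=1$ if $p=0$. Choose
$$R=\lfloor r/2\rfloor,\qquad K=\lfloor Rk^{p/2}\rfloor,\qquad G=\lfloor(QQ'\gamma)^{-2}\rfloor .$$
If $c_p$ is large enough, the hypotheses give $G\ge1$, and also $r\ge2Q$ when $p=0$. Moreover $K\le kR$ and $kRG\le D$, so Proposition D.1 applies.

All singular values of all filters are at most $1$ by (3.1). By Weyl's inequality, after removing at most $Q$ singular values of $A_1$, at most $K$ nonzero ones remain, and each is at most $k^{-1/2}$. Hence
$$\|A_1\|_{\mathrm{sc},p}^p\le Q+Kk^{-p/2}\le Q+R .$$
For $p=0$ this is at most $r$. For $p>0$, divide $A_1$ by $Q'$, which brings it down to at most $1+R\le r$. The other layers have rank at most $r$. So the networks lie in $\mathcal F_{p,r}$, and their margin is at least $1/(QQ'\sqrt G)\ge\gamma$.

Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the number of shattered points is at least $D/(64Q^3Q'^2)$. On these points, the margin loss of each shattering network equals its classification loss. A successful learner is therefore an agnostic learner for the class of all labelings of these points, and (K5) gives the result. ∎

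The proof of Proposition D.1 uses three lemmas. We write $\mathrm e(u)=\exp(2\pi\mathrm iu)$.

### D.1 Auxiliary Lemmas

**Lemma D.2 (a code decoded by shifts).** *For every $n\ge1$ there are an integer $P\le\Xi(n)^c$, a set $\mathcal T\subset\mathbb Z_n$, a set $\mathcal Q$ of queries, and shifts $\Delta_{q,\lambda}\in\mathbb Z_n$ for $q\in\mathcal Q$ and $0\le\lambda<P$, with the following properties. Both $\mathcal T$ and $\mathcal Q$ have at least $n/\Xi(n)^c$ elements. For every $y\in\{\pm1\}^{\mathcal Q}$ there is a codeword $\theta:\mathbb Z_n\to\mathbb R/\mathbb Z$ with*
$$y_q\cos\Big(2\pi\sum_\lambda\theta(\tau+\Delta_{q,\lambda})\Big)\ge\frac12\qquad\text{for all }q\in\mathcal Q,\ \tau\in\mathcal T.$$

*Proof.* For $n$ below any fixed constant, take one query, $P=1$, $\mathcal T=\mathbb Z_n$, and $\theta$ identically $0$ or $1/2$.

For large $n$, let $d=\lceil\sqrt{\log n/\log\log n}\,\rceil$. By Bertrand's postulate there is an odd prime $P\in[n^{1/d}/4,\,n^{1/d}/2]$. For $u\in\{0,\dots,2P-1\}^d$, let $[u]<n$ be the integer with digits $u$ in base $2P$. Define
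$$\mathcal T=\{[u]:u\in\{0,\dots,P-1\}^d\},\qquad\mathcal Q=\{1\}\times\{0,\dots,\lfloor(P-1)/d\rfloor\}^{d-1},$$
and $\Delta_{q,\lambda}=[\lambda q\bmod P]$. Then $|\mathcal T|\ge n/4^d$ and $|\mathcal Q|\ge(P/d)^{d-1}\ge n/(P(4d)^d)$. These give the stated sizes.

Any function $\mathcal Q\to\mathbb F_P$ is interpolated by a polynomial in the last $d-1$ coordinates of total degree at most $P-1$. Homogenizing with the first coordinate, we obtain a homogeneous polynomial $f$ of degree $P-1$ with $f(q)=0$ when $y_q=1$, and $f(q)=(P-1)/2$ when $y_q=-1$.

The polynomial $\lambda\mapsto f(u+\lambda q)$ has degree at most $P-1$, and its coefficient of $\lambda^{P-1}$ is $f(q)$. The sum $\sum_{\lambda\in\mathbb F_P}\lambda^j$ vanishes for $0\le j<P-1$ and equals $-1$ for $j=P-1$. Hence $\sum_\lambda f(u+\lambda q)=-f(q)$.

Set $\theta([u])=f(u\bmod P)/P$, and $\theta=0$ elsewhere. Adding $\Delta_{q,\lambda}$ to an element of $\mathcal T$ produces no carries, so $\sum_\lambda\theta(\tau+\Delta_{q,\lambda})=-f(q)/P$ modulo $1$. The cosine is $1$ when $y_q=1$, and is $-\cos(\pi/P)\le-1/2$ otherwise. ∎

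**Lemma D.3 (choosing representatives).**

*(i) Every $\Theta:\mathbb Z_m\to\mathbb R/\mathbb Z$ has representatives in $[-1,1]$ of the form*
$$\Theta(v)=\frac{\Lambda}{\sqrt m}\sum_{\omega=0}^{m-1}\sum_{\pm}\mathrm e\Big(\alpha_{\omega,\pm}+\frac{\omega v}m\Big),\qquad\Lambda=\sqrt{2\log(8m)},$$
*for some phases $\alpha_{\omega,\pm}\in\mathbb R/\mathbb Z$.*

*(ii) If $K\le m$, every $2m\times K$ matrix over $\mathbb R/\mathbb Z$ has a representative with entries in $[-1,1]$ and spectral norm at most $c\sqrt m$.*

*Proof.* Represent each $t\in[0,1)$ independently by $t$ with probability $1-t$, and by $t-1$ otherwise. These variables have mean zero and lie in $[-1,1]$, so (ii) follows from (K4).

For (i), let $\hat\Theta(\omega)=m^{-1/2}\sum_v\Theta(v)\,\mathrm e(-\omega v/m)$. By Hoeffding's inequality, the probability that some real or imaginary part exceeds $\Lambda$ in absolute value is at most $4m\exp(-\Lambda^2/2)<1$. So we can arrange $|\hat\Theta(\omega)|\le2\Lambda$ for all $\omega$. Every complex number of modulus at most $2$ is a sum of two numbers of modulus $1$, and Fourier inversion gives the formula. ∎

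**Lemma D.4 (ReLU approximation).** *For every integer $Y\ge1$ and every $\zeta>0$, there are real vectors $\mathbf a,\mathbf b$ of norm at most $1$ and a complex vector $\mathbf d$ of norm at most $87Y^2$ such that*
$$\Big|\sum_i\mathbf d_i(\mathbf a_iu+\mathbf b_i)_+-\mathrm e(u)\Big|\le\zeta\qquad\text{for }|u|\le Y.$$

*Proof.* On $[-Y,Y]$, Taylor's formula reads
$$\mathrm e(u)=1+2\pi\mathrm i\,(u+Y)_+-4\pi^2\int_{-Y}^Y\mathrm e(v)(u-v)_+\,dv .$$
A fine Riemann sum gives an approximation $\sum_id_i(a_iu+b_i)_+$ with $|a_i|,|b_i|\le Y$ and $\Sigma:=\sum_i|d_i|\le87Y$. Multiply $(a_i,b_i)$ by $\sqrt{|d_i|/\Sigma}\,/Y$, and divide $d_i$ by the same number. ∎

### D.2 Proof of Proposition D.1

Put $n=kR$, $m=nG$ and $J=\lceil\log_2(2m)\rceil$, and take the code of Lemma D.2 with length $n$. We write $X\lesssim X'$ for $X\le\Xi(m)^cX'$. In particular $P,J,\Lambda\lesssim1$.

**The inputs.** There is one input for each triple $(j,g,q)$ with $1\le j\le K$, $0\le g<G$ and $q\in\mathcal Q$. Their number is $KG|\mathcal Q|\gtrsim kRGK$. For such a triple, define
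$$v_\lambda(t)=g+G(\Delta_{q,\lambda}+Rt)\in\mathbb Z_m .$$
This is $k$-periodic in $t$, so it is well defined on $\mathbb Z_w$. The input has three kinds of channels.

- There are $K$ *address channels*. The $j$-th is identically $1$, and the others vanish.
- There are $PJ$ *control channels* $x_{\lambda,\beta}$, for $0\le\lambda<P$ and $0\le\beta<J$. The value $x_{\lambda,\beta}(t)$ is the fractional part of $2^\beta v_\lambda(t)/m$.
- One further channel is identically $1$.

Its norm is at most $\sqrt{w(PJ+2)}\lesssim\sqrt w$.

**The table.** Fix labels $y_{j,g,q}\in\{\pm1\}$. Let $\theta_{j,g}$ be the codeword for $(y_{j,g,q})_q$, and interleave the codewords by setting $\Theta_j(g+G\tau)=\theta_{j,g}(\tau)$.

Lemma D.3(i) gives real representatives of each $\Theta_j$, together with phases $\alpha_{(\omega,\pm),j}$. By Lemma D.3(ii), we may take the $2m\times K$ matrix $\alpha$ to be real, with entries in $[-1,1]$ and $\|\alpha\|\le c\sqrt m$.

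**An idealized network.** We first use $\mathrm e(\cdot)$ as the activation. The first layer has one channel for each $\iota=(\omega,\pm,\lambda)$. It averages each address channel over the $k$ taps and applies row $(\omega,\pm)$ of $\alpha$. It also reads the control channels at the single tap $s=0$, with the binary digits $\omega_\beta$ of $\omega$ as weights. Its output is
$$u_\iota(t)=\alpha_{(\omega,\pm),j}+\sum_\beta\omega_\beta\,x_{\lambda,\beta}(t)\equiv\alpha_{(\omega,\pm),j}+\frac{\omega\,v_\lambda(t)}m\pmod1,$$
and $|u_\iota(t)|\le J+1$.

The second layer has channels $0\le\rho<R$ and computes
$$z_\rho(t)=\frac{\Lambda}{k\sqrt m}\operatorname{Re}\sum_{s=0}^{k-1}\sum_\iota E[s]_{\rho,\iota}\;\mathrm e(u_\iota(t-s)),\qquad E[s]_{\rho,\iota}=\mathrm e\Big(\frac{\omega(\rho+Rs)}n\Big). \tag{D.1}$$
We have $1/n=G/m$ and $v_\lambda(t-s)+G(\rho+Rs)=v_\lambda(t)+G\rho$. So all $k$ taps contribute equally, and Lemma D.3(i) gives
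$$z_\rho(t)=\sum_\lambda\Theta_j(v_\lambda(t)+G\rho)\equiv\sum_\lambda\theta_{j,g}(Rt+\rho+\Delta_{q,\lambda})\pmod1 .$$
In particular $|z_\rho(t)|\le P$.

Let $\Omega$ be the set of pairs $(\rho,t)$ with $Rt+\rho\bmod n\in\mathcal T$. Then $|\Omega|=|\mathcal T|w/k\gtrsim Rw$. Let $f$ be the average of $\operatorname{Re}\mathrm e(z_\rho(t))$ over $\Omega$. By Lemma D.2, $y_{j,g,q}\,f\ge1/2$.

**The ReLU network.** Replace both uses of $\mathrm e(\cdot)$ as an activation by the approximation of Lemma D.4, with $Y=P+J+1$. The channels of the first layer become $(\mathbf a_iu_\iota+\mathbf b_i)_+$, and those of the second become $(\mathbf a_iz_\rho+\mathbf b_i)_+$. The coefficients $\mathbf d_i$ are absorbed into the following layer, whose weights are real because real parts are taken.

The offsets in the first layer are read from the constant input channel. We add one channel of constant value $\sqrt m$ to the first layer, and the second layer reads its offsets from it with weights $\mathbf b_i/\sqrt m$. All offsets use the single tap $s=0$.

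For small enough $\zeta$, every input satisfies $y_{j,g,q}\,f\ge1/4$. The third layer outputs $(f,-f)$. If $L>3$, append $2\times2$ identity layers, so that the output becomes $(f_+,(-f)_+)$. In both cases the margin is at least $1/4$.

**Norms and ranks.** None of the following estimates depends on $\zeta$.

*Layer 1.* Write $A_1=A'+A''$, where $A'$ contains the columns that read the address channels. Up to zero rows and columns,
$$A'=\mathbf a\otimes\mathbf 1_P\otimes\alpha\otimes(\mathbf 1_k^\top/k).$$
So $A'$ has rank at most $K$ and $\|A'\|\le\sqrt{P/k}\,\|\alpha\|$.

The matrix $A''$ has at most $PJ+1\lesssim1$ nonzero columns, each of squared norm at most $(2P+1)m$. It uses a single tap, so $\|\mathrm{op}(A'')\|=\|A''\|\lesssim\sqrt m$. By (3.1),
$$\|\mathrm{op}(A_1)\|\le s_1:=\sqrt k\,\|A'\|+\|A''\|\lesssim\sqrt m,\qquad\text{and}\qquad\|A'/s_1\|\le k^{-1/2}.$$

*Layer 2.* The numbers $\rho+Rs$ are distinct modulo $n$, and $n$ divides $m$. Orthogonality of characters therefore gives
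$$E[s]E[s']^*=2Pm\,\mathbf 1_{s=s'}\,I_R .$$
Hence the complex convolution $\mathcal E$ with taps $E[s]$ satisfies $\mathcal E\mathcal E^*=2Pmk\,I$. Including the prefactor in (D.1), the vectors $\mathbf a$ and $\mathbf d$, and the offsets, we obtain
$$\|\mathrm{op}(A_2)\|\le s_2:=\|\mathbf d\|\,\Lambda\sqrt{2P/k}+\sqrt{R/m}\lesssim k^{-1/2}.$$
Every row of $A_2$ is a combination of the $R$ rows that compute the $z_\rho$ and the row that reads the constant channel. So $A_2$ has rank at most $R+1$.

*Layer 3.* This layer has rank one and norm at most $s_3:=\sqrt2\,\|\mathbf d\|/\sqrt{|\Omega|}\lesssim(Rw)^{-1/2}$.

Finally, divide the inputs by $\sqrt{w(PJ+2)}$, and divide $A_\ell$ by $s_\ell$ for $\ell\le3$. By homogeneity, this divides the margin by a factor
$$\lesssim\sqrt w\cdot\sqrt m\cdot k^{-1/2}\cdot(Rw)^{-1/2}=\sqrt G .$$
All the claims of the proposition now hold if $c_*$ is large enough. ∎

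## E Known Results

**(K1) Sudakov's inequality** [16, Section 7.4]. A bounded set $E\subset\mathbb R^d$ has a Euclidean cover of radius $\eta$ and log-cardinality at most $c\,\eta^{-2}(\mathbb E\sup_{v\in E}\langle g,v\rangle)^2$, where $g$ is a standard Gaussian vector. The expectation is the Gaussian width of $E$.

**(K2) Covers of linear classes** [17, Theorem 4]. Let $v_1,\dots,v_n$ have Euclidean norm at most $1$. The set $\{(\langle u,v_i\rangle)_{i\le n}:\|u\|\le a\}$ has an $L^\infty$ cover of radius $\epsilon$ and log-cardinality at most $36a^2\epsilon^{-2}\log_2(8an/\epsilon+6n+1)$.

**(K3) The Rademacher bound with Dudley's integral** (see [3, Section 3 and Appendix A]). Suppose that a class of $[0,1]$-valued functions has empirical $L^2$ covering numbers at most $\mathcal N(u)$ on every sample of size $N$. With probability at least $1-\delta$, the expectation of every function in the class exceeds its empirical mean by at most
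$$\frac cN+\frac c{\sqrt N}\int_{1/N}^1\sqrt{\log\mathcal N(u)}\,du+c\sqrt{\frac{\log(2/\delta)}N}.$$

**(K4) Random matrices** [16, Theorem 4.4.5]. An $m\times K$ matrix with independent mean-zero entries in $[-1,1]$ has spectral norm at most $c(\sqrt m+\sqrt K)$ with positive probability.

**(K5) Agnostic learning** [18, Theorem 5.2]. For $0<\epsilon,\delta<1/64$, learning a binary class of VC dimension $d$ to excess error $\epsilon$, with confidence $1-\delta$, requires at least $d/(320\epsilon^2)$ samples.
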